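# The Four Rates of Prediction in Stochastic Choice

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic choice models in which the population is an arbitrary mixture of deterministic types, such as the preferences in a given class. Menus have a fixed finite size and are drawn independently from an unknown distribution, and the model is correctly specified. For every such model with at least two types, the minimax expected regret under the log score is of order $1/n$, of order $n^{-2/3}$, between the orders $n^{-1/2}$ and $(\log n/n)^{1/2}$, or bounded away from zero. Three combinatorial numbers decide the case, and both ends of the third range occur. A model beats $n^{-1/2}$ if and only if it is piecewise single crossing. The quadratic score behaves differently. For models with infinitely many types, finite VC dimension, and either trembles or a positivity condition, its rate exponent is an explicit function of combinatorial discrepancy.

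**Keywords:** Stochastic Choice; Minimax Rates; Single Crossing; Discrepancy

**2010 Mathematics Subject Classification:** 62C20; 62G05

## 1 Introduction

A random preference model specifies which preferences may occur in a population and leaves their distribution free. An analyst observes $n$ individuals, each choosing once from a menu, and wants to predict market shares at a new menu. *Prediction and Stochastic Choice* (henceforth PSC) proposes to compare such models by the amount of data this takes, uniformly over populations and distributions of menus. It proves that finite VC dimension of the preference class gives quadratic regret $O(n^{-1/2})$. Under monotonicity and a full support condition, it also proves that prediction fails when a strict version of the dimension is infinite.

These results separate predictable from unpredictable models. To rank the predictable ones, we need to know which rates are possible and what determines the rate of a given model.

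We answer this question for the log score, whose regret is the Kullback–Leibler divergence. Fix the number of alternatives per menu, and call a deterministic choice function allowed by the model a *type*. Let $T\ge2$ be the number of types and $V$ their VC dimension. Let $I$ be the largest size of a group of types in which each member makes some choice that no other member makes. For correctly specified models, Theorem 4.1 gives the following classification.

| Model | Minimax expected regret | Data needed for regret $\varepsilon$ |
|---|---|---|
| $T<\infty$ | $1/n$ | $1/\varepsilon$ |
| $T=\infty$, $I<\infty$ | $n^{-2/3}$ | $\varepsilon^{-3/2}$ |
| $I=\infty$, $V<\infty$ | $n^{-1/2}$ to $(\log n/n)^{1/2}$ | $\varepsilon^{-2}$ to $\varepsilon^{-2}\log(1/\varepsilon)$ |
| $V=\infty$ | constant | infinite for small $\varepsilon$ |

The upper and lower bounds hold for each individual model. Apart from measurability, nothing is assumed about the types or the set of possible menus. Thus no class of preferences has rate $n^{-3/4}$ or $n^{-3/5}$.

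The boundary between the middle rows has an economic meaning. The number $I$ is finite exactly when the model splits into boundedly many pieces with the single crossing property. This is therefore the only kind of restriction on types that improves on $n^{-1/2}$. Linear utility with two characteristics and two alternatives lies in the second row. A third characteristic or a third alternative moves it to the third row. With five or more characteristics its rate is exactly $(\log n/n)^{1/2}$.

The analyst need not know the row. In squared Hellinger distance, maximum likelihood attains the first two rates, and attains the third within a factor $(\log n)^{3/2}$.

The quadratic score used in PSC has the same rates in the first, second and fourth rows, but divides the third more finely. Suppose that any $k$ consumers can be split into two groups whose sales of every item at every menu differ by at most $k^{\beta+o(1)}$, and that $\beta$ is the least such exponent. Theorem 4.2 shows that the quadratic rate exponent is $(2-2\beta)/(3-2\beta)$. Its lower bound requires trembles, or one population whose choice probabilities are bounded away from zero.

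**Related Literature** Yang and Barron [1999] and Bilodeau et al. [2023] express minimax rates through the metric entropy of a model, and we use their methods. Those results allow a continuum of exponents. Our contribution is to find which exponents a mixture of deterministic types can have, and to read the exponent from the types.

The individual rates have precedents. Van de Geer [1993, 1996] gives Hellinger rates for particular censoring and mixture models, including the squared rate $n^{-2/3}$ for a single family of thresholds. Li and Barron [1999] obtain rates near $n^{-1/2}$ for mixtures under conditions on density ratios, and the underlying sampling argument is Maurey's (Pisier [1981]). Compton et al. [2026] treat mixtures of finitely many arbitrary densities. For quadratic loss, the entropy bound for convex hulls (van der Vaart and Wellner [1996]) gives the upper bound $n^{-(V+1)/(2V+1)}$, which need not be the rate of a given class.

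For binary choice, $I$ is finite exactly when the star number of Hanneke and Yang [2015] is finite. The step from finite $I$ to single crossing is a theorem in graph theory due to Atminas [2017]. Single crossing random utility was introduced by Apesteguia et al. [2017]. Discrepancy has been related to shattering by convex hulls in Mendelson [2011] and Alon et al. [2021]. Our classification resembles in form that of Bousquet et al. [2021], which concerns noiseless classification and non-uniform rates.

Section 2 sets out the model. Section 3 constructs prediction methods. Section 4 proves the classification, applies it, and treats the quadratic score. The longer proofs are in the appendix.

## 2 Model

Let $X$ be a measurable space of menus, let $A$ index the $m\ge2$ alternatives in a menu, and put $Z=X\times A$. A stochastic choice function is a measurable map $\sigma:X\to\Delta(A)$. For $z=(x,a)$, we write $\sigma(z)$ for the probability of $a$ at $x$. A *type* is a map $h:X\to A$, and we likewise write $h(x,a)=\mathbf 1\{h(x)=a\}$.

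For a set $\mathcal H$ of types and a list $x^n\in X^n$, the set of *patterns* is
$$\mathcal H(x^n)=\{(h(x_1),\dots,h(x_n)):h\in\mathcal H\}\subseteq A^n .$$
We identify an alternative with the point mass on it.

**Definition 2.1.** A nonempty set $\Sigma$ of stochastic choice functions is a *mixture model* with types $\mathcal H$ if:

1. for every list $x^n$, the set $\{(\sigma(x_i))_{i\le n}:\sigma\in\Sigma\}$ is the convex hull of $\mathcal H(x^n)$;
2. for every $a^n\in A^n$, the set $\{x^n:a^n\in\mathcal H(x^n)\}$ is measurable.

In the stochastic preference models of PSC, a menu is an $m$-tuple of distinct points of $\mathbb R^k$, and $\mathcal P$ is a class of continuous preferences. Call a distribution on $\mathcal P$ *admissible* if, at each menu, the best alternative is almost surely unique. The model $\Sigma_{\mathcal P}$ consists of the choice probabilities of admissible distributions.

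**Lemma 2.1.** *Every nonempty $\Sigma_{\mathcal P}$ is a mixture model. Its patterns are those with positive probability under some admissible distribution.*

The proof is in Section 6.1.

### 2.1 Data Generating Process

The observations $z_i=(x_i,a_i)$, $i\le n$, are independent, with $x_i\sim\pi$ and $a_i\sim\sigma_0(x_i)$. Both $\pi\in\Delta(X)$ and $\sigma_0\in\Sigma$ are unknown.

### 2.2 Prediction

We use three divergences on $\Delta(A)$:
$$d_2(p,q)=\sum_a(p_a-q_a)^2,\qquad d_{\rm H}(p,q)=\sum_a(\sqrt{p_a}-\sqrt{q_a})^2,\qquad d_{\rm KL}(p,q)=\sum_ap_a\log\frac{p_a}{q_a}.$$
The first and third are the regrets of the quadratic and log scores. They satisfy
$$\tfrac14d_2\le d_{\rm H}\le d_{\rm KL}\le\sum_a(p_a-q_a)^2/q_a. \tag{2.1}$$

A prediction method is a measurable map from the data and a menu $x$ to a forecast $\hat\sigma(x)\in\Delta(A)$. For $\bullet\in\{2,{\rm H},{\rm KL}\}$, the minimax risk is
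$$R_n^\bullet(\Sigma)=\inf_{\hat\sigma}\ \sup_{\pi,\ \sigma_0\in\Sigma}\ \mathbb E\int d_\bullet(\sigma_0(x),\hat\sigma(x))\,d\pi(x).$$
Throughout, $n\ge2$ and there are at least two types. Positive constants $c,C$ may depend on the model, but not on $n$, $\pi$ or $\sigma_0$. The symbol $\asymp$ denotes equality up to such constants.

## 3 Prediction methods

### 3.1 Dimension and Single Crossing

Let $T=|\mathcal H|$, and let $V$ be the VC dimension of $\mathcal H$ as a class of indicators on $Z$. By Sauer's lemma, $\mathcal H$ has at most $(n+1)^V$ restrictions to $n$ points of $Z$. If a preference class has VC dimension $d<\infty$, it has at most $(nm^2+1)^d$ patterns on $n$ menus, so $V<\infty$.

**Definition 3.1.** Pairs $(z_1,h_1),\dots,(z_k,h_k)$ in $Z\times\mathcal H$ are *isolated* if $h_i(z_j)=1$ exactly when $i=j$. The *isolation number* $I$ is the supremum of such $k$.

Clearly $1\le V\le I\le T$.

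**Definition 3.2.** The model is *piecewise single crossing* if there is an integer $u$ with the following property. For every finite $F\subseteq X$, there are partitions $F\times A=Z_1\cup\dots\cup Z_u$ and $\mathcal H|_F=\mathcal H_1\cup\dots\cup\mathcal H_u$, possibly with empty parts, such that for each $j,l$ the sets
$$\{h\in\mathcal H_l:h(z)=1\},\qquad z\in Z_j, \tag{3.1}$$
are nested.

In other words, within each block the types can be ordered so that each choice is made by exactly the types above a threshold. The order may differ between blocks.

**Lemma 3.1.** *The model is piecewise single crossing if and only if $I<\infty$.*

*Proof.* Among $u^2+1$ isolated pairs, two would lie in one block, contradicting nestedness. So piecewise single crossing gives $I\le u^2$.

For the converse we use Theorem 2.1 of Atminas [2017], stated for matrices. For every $s$ there is $u$ such that the following holds. If a finite $0$–$1$ matrix contains, up to permutations, neither the $s\times s$ identity nor its complement, then its rows and its columns can each be split into at most $u$ parts so that no block contains a $2\times2$ identity. The last condition says that the rows of each block are nested.

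Apply this to the matrix $(h(z))$ with $s=I+1$. It contains no $s\times s$ identity. Suppose that $h_i(x_j,a_j)=1$ exactly when $i\ne j$. Put $b_j=h_j(x_j)$. Every $h_i$ with $i\ne j$ chooses $a_j\ne b_j$ at $x_j$, so the pairs $((x_j,b_j),h_j)$ are isolated. Hence the complement of the identity is excluded too. ∎

**Lemma 3.2.** *Let $\nu$ be a probability measure supported on at most $n$ points of $Z$, and let $0<\varepsilon\le1$. In each case below, there is a finite set $\mathcal G$ of nonnegative functions such that every $\sigma\in\Sigma$ has some $g\in\mathcal G$ with $\|\sqrt g-\sqrt\sigma\|_{L_2(\nu)}\le\varepsilon$.*

1. *If $I<\infty$, then $\log|\mathcal G|\le C/\varepsilon$, and we may require $g\ge\sigma$ on the support of $\nu$.*
2. *If $V<\infty$, then $\log|\mathcal G|\le2\varepsilon^{-2}V\log(n+1)$.*

*Proof.* (1) Apply Definition 3.2 to the menus occurring in the support. On these menus write $\sigma=\sum_l\sigma^l$, where $\sigma^l$ is the contribution of the types in $\mathcal H_l$. Order $Z_j$ by inclusion of the sets (3.1). This order does not depend on $\sigma$, and $\sqrt{\sigma^l}$ is nondecreasing along it.

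For any probability measure on the line, the monotone $[0,1]$-valued functions are covered by $e^{C_0/\delta}$ brackets of $L_2$ width $\delta$, with $C_0$ absolute (van der Vaart and Wellner [1996], Theorem 2.7.5). Use this for each $j,l$ with $\nu(Z_j)>0$, taking the measure $\nu(\cdot\mid Z_j)$ and $\delta=\varepsilon/\sqrt u$. Let $b_{jl}$ be the upper end of a bracket containing $\sqrt{\sigma^l}$, and put $g=\sum_lb_{jl}^2$ on $Z_j$.

Then $g\ge\sigma$, and the triangle inequality in $\mathbb R^u$ gives
$$(\sqrt g-\sqrt\sigma)^2\le\sum_l\big(b_{jl}-\sqrt{\sigma^l}\big)^2\quad\text{on }Z_j.$$
The integral is at most $\varepsilon^2$. There are at most $\exp(C_0u^{5/2}/\varepsilon)$ choices of $g$.

(2) Draw $K=\lceil\varepsilon^{-2}\rceil$ types independently from a mixture representing $\sigma$ on the support, and let $g$ be their average. Where $\sigma=0$ we have $g=0$. Elsewhere,
$$\mathbb E(\sqrt g-\sqrt\sigma)^2\le\mathbb E(g-\sigma)^2/\sigma\le1/K.$$
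So some draw is close enough. There are at most $(n+1)^{VK}$ possible averages. ∎

### 3.2 Aggregation

The next lemma is a form of the averaging argument of Yang and Barron [1999]. Define
$$r_N=\sup_{x^N}\ \min_{Q\in\Delta(A^N)}\ \sup_{\sigma\in\Sigma}\ d_{\rm KL}\Big(\bigotimes_{i\le N}\sigma(x_i),\,Q\Big).$$

**Lemma 3.3.** *We have $R_n^{\rm KL}\le r_{n+1}/(n+1)$. Moreover, suppose that each list $x^N$ has a set of at most $M$ arrays $q\in\Delta(A)^N$ such that every $\sigma\in\Sigma$ satisfies $\sum_id_{\rm KL}(\sigma(x_i),q_i)\le b$ for one of them. Then $r_N\le\log M+b$.*

*Proof.* Let $N=n+1$. The minimisation depends on a list $y\in X^N$ only through $\mathcal H(y)$. Fix a minimiser for each of the finitely many possible pattern sets. This gives a measurable map $y\mapsto Q_y$.

Given the data, a new menu $x$, and $t\le N$, form
$$y=(x_1,\dots,x_{t-1},x,x_t,\dots,x_n).$$
Let $q_t(x)$ be the law under $Q_y$ of the $t$-th choice, given that the earlier choices are $a_1,\dots,a_{t-1}$. When $x\sim\pi$, the list $y$ has law $\pi^N$ for every $t$. The chain rule therefore gives
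$$\sum_{t\le N}\mathbb E\,d_{\rm KL}(\sigma_0(x),q_t(x))=\mathbb E_{y\sim\pi^N}\,d_{\rm KL}\Big(\bigotimes_i\sigma_0(y_i),Q_y\Big)\le r_N.$$
Predict with the average of the $q_t$ and use convexity.

For the second claim, let $Q$ be the uniform mixture of the products $\bigotimes_iq_i$. ∎

**Proposition 3.1.**

1. *If $T<\infty$, then $R_n^{\rm KL}\le C/n$.*
2. *If $I<\infty$, then $R_n^{\rm KL}\le Cn^{-2/3}$.*
3. *If $V<\infty$, then $r_N\le2\sqrt{NmV\log(Nm+1)}$. Hence $R_n^{\rm KL}\le C\sqrt{mV\log(mn)/n}$ with $C$ absolute.*

*Proof.* If $S$ is binomial with parameters $K$ and $p>0$, then
$$\mathbb E\frac1{S+1}\le\frac1{(K+1)p}. \tag{3.2}$$
Let $(S_a)$ be the counts of $K$ draws from $p\in\Delta(A)$, and let $q_a=(S_a+1)/(K+m)$ be the Laplace estimate. By Jensen's inequality and (3.2),
$$\mathbb E\,d_{\rm KL}(p,q)\le\log\frac{K+m}{K+1}\le\frac m{K+1}. \tag{3.3}$$

(1) Choose a finite list $F$ of menus that distinguishes all types. Then $h(x)=a$ exactly when $(h|_F,a)$ is a pattern on $(F,x)$, so each type is measurable. The map $x\mapsto(h(x))_{h\in\mathcal H}$ divides $X$ into at most $m^T$ cells, and every $\sigma\in\Sigma$ is constant on each cell. Use the Laplace estimate cell by cell. By (3.3), and (3.2) applied to the number of observations in a cell, each cell contributes at most $m/(n+1)$ to the risk.

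(2) Apply Lemma 3.2(1) with $\nu$ uniform on the list of $Nm$ points $(x_i,a)$. Fix a menu, write $p=\sigma(x_i)$, and normalise $g$ to $q=g/\sum_ag_a$. Then
$$d_{\rm KL}(p,q)\le\sum_a\Big(p_a\log\frac{p_a}{g_a}-p_a+g_a\Big)\le3\sum_a(\sqrt{g_a}-\sqrt{p_a})^2 .$$
Both steps use $\log t\le t-1$. For the second, put $t=\sqrt{p_a/g_a}\le1$ and note that
$$2t^2\log t-t^2+1\le(1-t)^2(1+2t).$$
Thus $r_N\le C/\varepsilon+3Nm\varepsilon^2$. Take $\varepsilon=N^{-1/3}$.

(3) Draw $K$ types from a mixture representing $\sigma$ on $x^N$. At each menu, form the Laplace estimate from their choices. By (3.3), some draw has total divergence at most $Nm/(K+1)$. Hence
$$r_N\le KV\log(Nm+1)+\frac{Nm}{K+1}.$$
Take $K=\big\lfloor\sqrt{Nm/(V\log(Nm+1))}\big\rfloor$. ∎

### 3.3 Maximum Likelihood

Empirical risk minimisation with the log score selects $\hat\sigma\in\Sigma$ maximising $\prod_i\sigma(z_i)$. A maximiser exists because the restriction of $\Sigma$ to the sample is a polytope.

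**Proposition 3.2.** *For any choice of maximiser, uniformly in $\pi$ and $\sigma_0\in\Sigma$,*
$$\mathbb E\int d_{\rm H}(\sigma_0,\hat\sigma)\,d\pi\le
\begin{cases}C/n&\text{if }T<\infty,\\ Cn^{-2/3}&\text{if }I<\infty,\\ Cn^{-1/2}(\log n)^{3/2}&\text{if }V<\infty.\end{cases}$$
*The expectation is an outer expectation if the choice is not measurable.*

The proof is in Section 6.2.

## 4 Stochastic Choice Models

### 4.1 The Four Rates

**Theorem 4.1.** *Let $\Sigma$ be a mixture model with at least two types, and let $R_n$ be either $R_n^{\rm KL}(\Sigma)$ or $R_n^{\rm H}(\Sigma)$. Exactly one of the following holds.*

1. *$T<\infty$, and $R_n\asymp1/n$.*
2. *$T=\infty$, the model is piecewise single crossing, and $R_n\asymp n^{-2/3}$.*
3. *The model is not piecewise single crossing, $V<\infty$, and, with absolute constants,*
$$\frac c{\sqrt{mn}}\le R_n\le C\sqrt{\frac{mV\log(mn)}n}.$$
4. *$V=\infty$, and $1/32\le R_n\le\log m$ for all $n$.*

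*In cases 1, 2 and 4, $R_n^2(\Sigma)$ has the same order as $R_n$.*

In particular, the risk tends to zero if and only if $V<\infty$. No monotonicity or full support condition is needed.

We use the methods of Assouad and Fano (see Tsybakov [2009]) in the following forms. Both are proved in Section 6.1.

**Lemma 4.1.** *Let $\pi$ be uniform on the list of menus of $z_1,\dots,z_k$. Let $\sigma_s\in\Sigma$, for $s\in\{0,1\}^k$, satisfy $\sigma_s(z_j)=p_{j,s_j}$. Write $s^j$ for $s$ with its $j$-th bit changed. Suppose that the average over $s$ and $j$ of $\int d_{\rm H}(\sigma_s,\sigma_{s^j})\,d\pi$ is at most $1/(4n)$. Then*
$$R_n^2\ge\tfrac18\min_j(p_{j,1}-p_{j,0})^2,\qquad R_n^{\rm H}\ge\tfrac18\min_j(\sqrt{p_{j,1}}-\sqrt{p_{j,0}})^2.$$

**Lemma 4.2.** *Fix $\pi$ and $\bullet\in\{2,{\rm H}\}$. Suppose that $M$ members of a model satisfy $\int d_\bullet(\sigma,\sigma')\,d\pi\ge\delta$ pairwise. If the mutual information between a uniformly drawn member and the data is at most $\frac12\log M-\log2$, then $R_n^\bullet\ge\delta/8$.*

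*Also, any set containing at least half of $\{0,1\}^k$ contains a code of at least $e^{k/8}/2$ points with pairwise Hamming distance at least $k/4$.*

*Proof of Theorem 4.1.* The cases are exhaustive and exclusive by Lemma 3.1 and $V\le I\le T$. Proposition 3.1 gives the first three upper bounds, and the uniform forecast gives the fourth. By (2.1), it remains to prove the lower bounds for $d_{\rm H}$ and, where claimed, for $d_2$.

*Case 1.* Two types disagree at some menu. Mix them with weight $1/2$ or $1/2+1/(8\sqrt n)$ on the first. By (2.1), the two mixtures have $d_{\rm H}\le1/(4n)$ at that menu. Apply Lemma 4.1 with $k=1$.

*Case 2.* We first extract a sequence from the infinite set $\mathcal K_0=\mathcal H$. Given an infinite set $\mathcal K_{i-1}$ of types, choose a menu $x_i$ on which they do not all agree. Choose $b_i$ so that $\mathcal K_i=\{h\in\mathcal K_{i-1}:h(x_i)=b_i\}$ is infinite, and choose $h_i\in\mathcal K_{i-1}\setminus\mathcal K_i$. With $a_i=h_i(x_i)$, we have
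$$h_j(x_i)=b_i\ne a_i\qquad\text{for all }j>i. \tag{4.1}$$

By Ramsey's theorem, pass to an infinite subsequence on which $a_i=a$, $b_i=b$, and $h_j(x_i)=a'$ for all $j<i$. If $a'\ne a$, the pairs $((x_i,a),h_i)$ are isolated, contrary to $I<\infty$. Thus $h_j$ chooses $a$ at $x_i$ when $j\le i$, and chooses $b$ otherwise.

Mixtures of $h_1,\dots,h_{k+1}$ therefore give any nondecreasing sequence of probabilities for $a$ at $x_1,\dots,x_k$, with the remainder on $b$. Take
$$\sigma_s(x_j,a)=\frac14+\frac{j-1+s_j}{2k}\in\Big[\frac14,\frac34\Big].$$
Neighbours $\sigma_s,\sigma_{s^j}$ differ at only one of the $k$ menus, so their integrated $d_{\rm H}$ is at most $2/k^3$. Lemma 4.1 applies with $k=\lceil2n^{1/3}\rceil$ and bounds both risks below by $c/k^2$.

*Case 3.* Take isolated pairs $(z_j,h_j)$ for $0\le j\le k$. On their menus, set
$$\sigma_s=\sum_{j=0}^kw_jh_j,\qquad w_j=\frac{1+s_j}{4k}\ \ (j\ge1),\qquad w_0=1-\sum_{j\ge1}w_j\ge\frac12.$$
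Then $\sigma_s(z_j)=w_j$ for $j\ge1$.

Changing $s_j$ moves weight $1/(4k)$ between $h_j$ and $h_0$. This can affect every menu, since isolation says nothing about the other alternatives. By (2.1), at any of these menus $x$,
$$d_{\rm H}(\sigma_s(x),\sigma_{s^j}(x))\le\frac1{16k^2}\Big(\frac1{\sigma_s(x,h_j(x))}+2\Big).$$
Grouping the types by their choice at $x$ gives
$$\frac1k\sum_{j=1}^k\frac1{\sigma_s(x,h_j(x))}\le4\sum_{j=1}^k\frac{w_j}{\sigma_s(x,h_j(x))}\le4m.$$
The average in Lemma 4.1 is therefore at most $5m/(16k^2)$. Taking $k=\lceil2\sqrt{mn}\rceil$ yields $R_n^{\rm H}\ge(\sqrt2-1)^2/(32k)$.

*Case 4.* Take $k$ shattered points of $Z$, with $\pi$ uniform on their menus. Choose one type for each word of a code from Lemma 4.2. These types are $1/4$-separated in both divergences. The mutual information is at most $n\log m$, whatever $k$ is. For large $k$, Lemma 4.2 gives the bound $1/32$. ∎

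**Applications** In the following examples, $R_n$ is the log or Hellinger risk.

**1. (Linear Preferences)** Let utilities be $y\mapsto v\cdot y$ on $\mathbb R^k$, with $k\ge2$, and allow all menus of $m$ distinct points.

**Proposition 4.1.** *If $k=m=2$, then $R_n\asymp n^{-2/3}$. Otherwise the linear model falls in case 3 of Theorem 4.1. If $k\ge5$, then $R_n\asymp(\log n/n)^{1/2}$.*

The proof is in Section 6.3.

**2. (Niche Products)** Let $X=\mathbb N$. At menu $x$ a consumer either buys good $x$ or buys nothing, and type $i$ buys only good $i$. The model consists of the purchase probabilities $(\theta_x)$ with $\sum_x\theta_x\le1$. Here $I=\infty$ and $V=1$. We show that $R_n\asymp n^{-1/2}$, so both ends of case 3 occur.

If $x$ was offered $N$ times and bought $S$ times, predict $(S+1)/(N+K+2)$. The variable $N-S+K$ stochastically dominates a binomial with parameters $N+K$ and $1-\theta_x$. By Jensen's inequality and (3.2), the expected divergence at $x$, given $N$, is at most
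$$\theta_x\frac{K+1}{N+1}+\frac1{K+1}.$$
Apply (3.2) to $N$ and integrate over $\pi$. The risk is at most $(K+1)/(n+1)+1/(K+1)$. Take $K=\lfloor\sqrt n\rfloor$.

**3. (Single Crossing and Spatial Voting)** Suppose menus are binary and the types are ordered so that each choice is made by an upper or a lower set of types. Any two upper sets are nested, as are any two lower sets, so $I\le2$. With infinitely many types, $R_n\asymp n^{-2/3}$.

This covers Euclidean preferences on a line with two candidates. With three candidates in arbitrary positions, the middle one can be the choice of an arbitrarily short interval of ideal points. Then $I=\infty$, and the model moves to case 3.

### 4.2 The Quadratic Score

Define the *discrepancy* of the model and its exponent by
$$D(k)=\sup_{j\le k}\ \sup_{h_1,\dots,h_j\in\mathcal H}\ \min_{s\in\{\pm1\}^j}\ \sup_{z\in Z}\Big|\sum_is_ih_i(z)\Big|,\qquad\beta=\limsup_{k\to\infty}\frac{\log D(k)}{\log k}.$$
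When $V<\infty$, the dual shatter function bound (Matoušek [1999], Chapter 5) gives $0\le\beta\le\frac12-\frac1{2V}$.

For $0<\eta<1$, let $\Sigma^\eta=\{(1-\eta)\sigma+\eta/m:\sigma\in\Sigma\}$. In this model each individual trembles with known probability $\eta$ and then chooses uniformly. Call $\Sigma$ *positive* if it contains some $\sigma^\circ$ with $\inf_z\sigma^\circ(z)>0$.

**Theorem 4.2.** *Let $\Sigma$ be a mixture model with $T=\infty$ and $V<\infty$. For each $0<\eta<1$ and each $\bullet\in\{2,{\rm H},{\rm KL}\}$,*
$$\limsup_{n\to\infty}\frac{\log R_n^\bullet(\Sigma^\eta)}{\log n}=-\frac{2-2\beta}{3-2\beta}.$$
*Without trembles, $\limsup_n\log R_n^2(\Sigma)/\log n$ is at most this number. Equality holds if $\Sigma$ is positive.*

The proof is in Section 6.4. Since $\beta<1/2$, every model in case 3 has quadratic risk smaller than its log risk by a power of $n$. We give two examples.

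**1. (Linear Preferences)** With binary menus the linear model is positive, because uniformly distributed coefficients give probabilities $1/2$. Its discrepancy has the order of that of half-spaces in $\mathbb R^{k-1}$, so $\beta=\frac12-\frac1{2(k-1)}$ (Alexander [1990], Matoušek [1999]). The quadratic exponent is $k/(2k-1)$, in agreement with the entropy estimates of Siegel and Xu [2024]. So the quadratic score has infinitely many exponents.

**2. (Aspiration Levels)** A consumer with cutoffs $t\in[-\infty,\infty]^k$ accepts a product $x\in\mathbb R^k$ when $x\ge t$ coordinatewise. The model of all mixtures is positive, since one can mix the type that always accepts with one that never does. Orthants have polylogarithmic discrepancy (Matoušek [1999]), so the quadratic exponent is $2/3$ for every $k$.

For $k\ge2$, an infinite antichain of cutoffs gives $I=\infty$, so the log and Hellinger exponent is $1/2$. This is the multivariate current status model. Gao and Wellner [2013] obtain the squared Hellinger rate $n^{-2/3}$, up to logarithms, under conditions on the distributions. Theorem 4.1 shows that no method attains that rate uniformly without such conditions.

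## 5 Conclusion

With a fixed menu size, sample complexity under the log score sorts all correctly specified mixture models into four classes. The boundaries are finiteness of the set of types, piecewise single crossing, and finite VC dimension. Two questions remain open. We have not determined the logarithmic factor for every model in the third class. We have also only bounded the quadratic exponent for models in that class that have no trembles and are not positive.

## References

R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10, 1990.

N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. *STOC*, 2021.

J. Apesteguia, M. A. Ballester, and J. Lu. Single-crossing random utility models. *Econometrica*, 85, 2017.

P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33, 1983.

A. Atminas. Classes of graphs without star forests and related graphs. arXiv:1711.01483, 2017. Journal version in *Discrete Mathematics*, 2022.

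B. Bilodeau, D. J. Foster, and D. M. Roy. Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics*, 51, 2023.

O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

M. Csikós, A. Kupavskii, and N. H. Mustafa. Optimal bounds on the VC-dimension. arXiv:1807.07924, 2018. Journal version in *Journal of Machine Learning Research*, 20, 2019.

F. Gao and J. A. Wellner. Global rates of convergence of the MLE for multivariate interval censoring. *Electronic Journal of Statistics*, 7, 2013.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

J. Q. Li and A. R. Barron. Mixture density estimation. *NIPS*, 1999.

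T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

J. Matoušek. The determinant bound for discrepancy is almost tight. *Proceedings of the AMS*, 141, 2013.

S. Mendelson. Discrepancy, chaining and subgaussian processes. *Annals of Probability*, 39, 2011.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

[PSC] *Prediction and Stochastic Choice*. Manuscript.

J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 2024.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

S. van de Geer. Hellinger-consistency of certain nonparametric maximum likelihood estimators. *Annals of Statistics*, 21, 1993.

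S. van de Geer. Rates of convergence for the maximum likelihood estimator in mixture models. *Journal of Nonparametric Statistics*, 6, 1996.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

## 6 Appendix

### 6.1 Technical

*Proof of Lemma 2.1.* Let $E(x^n,a^n)$ be the event that $a_i$ is strictly best at $x_i$ for every $i$. Call $a^n$ *possible* at $x^n$ if this event has positive probability under some admissible distribution. Conditioning on the event gives an admissible distribution that produces $a^n$ with certainty. Admissible distributions form a convex set, and each induces a mixture of possible patterns. So the restriction of $\Sigma_{\mathcal P}$ to $x^n$ is the convex hull of the possible patterns.

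A possible pattern restricts to a possible pattern on any shorter list, and extends to one on any longer list. Let $\mathcal H$ consist of the maps $X\to A$ all of whose finite restrictions are possible. By compactness of $A^X$, each possible pattern extends to a member of $\mathcal H$.

Finally, continuity of preferences makes the indicator of $E(x^n,a^n)$ lower semicontinuous in $x^n$. By Fatou's lemma, so is its probability under each admissible distribution. The set of lists at which $a^n$ is possible is therefore open. ∎

*Proof of Lemma 4.1.* Let $\phi$ be the identity for $d_2$ and the square root for $d_{\rm H}$. Put $\delta=\min_j|\phi(p_{j,1})-\phi(p_{j,0})|$. The loss at $\sigma_s$ is at least
$$\frac1k\sum_j\big(\phi(\hat\sigma(z_j))-\phi(p_{j,s_j})\big)^2.$$
The two possible values of the $j$-th summand add up to at least $\delta^2/2$. So the risk, averaged over $s$, is at least $\delta^2(1-\tau)/4$, where $\tau$ is the average total variation distance between the laws of the data under $s$ and $s^j$.

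Squared total variation is at most $d_{\rm H}$, and $d_{\rm H}$ is subadditive over independent observations. Jensen's inequality then gives $\tau\le1/2$. ∎

*Proof of Lemma 4.2.* Guess the member nearest to $\hat\sigma$. By Fano's inequality, the guess is wrong with probability at least $1/2$. The square root of the loss obeys the triangle inequality, so a wrong guess implies loss at least $\delta/4$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ holds at most a fraction $e^{-k/8}$ of the cube. Greedy selection gives the code. ∎

### 6.2 Proofs from Section 3

*Proof of Proposition 3.2.* We combine the midpoint argument of van de Geer [1996] with the offset method of Liang et al. [2015]. Let $P$ be the law of one observation and $P_n$ the empirical measure. With the convention $0/0=0$, define
$$f_\sigma=\frac{\sigma-\sigma_0}{\sigma+\sigma_0}\in[-1,1],\qquad L(\sigma)=\int\sum_a\frac{(\sigma-\sigma_0)^2}{\sigma+\sigma_0}(x,a)\,d\pi(x).$$
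Then $\int d_{\rm H}(\sigma_0,\sigma)\,d\pi\le L(\sigma)$, $Pf_\sigma=-L(\sigma)/2$ and $Pf_\sigma^2\le L(\sigma)$.

On the sample, $(\hat\sigma+\sigma_0)/2$ agrees with a member of $\Sigma$. Writing $f=f_{\hat\sigma}$, maximality gives
$$0\le P_n\log(1+f)\le P_nf-P_nf^2/4.$$
Hence
$$L(\hat\sigma)/4\le-Pf-Pf^2/4\le(P_n-P)f-(P_n+P)f^2/4 .$$

Write $P$ as the expectation of an independent copy of $P_n$, and take the supremum over $\sigma$ inside that expectation. This supremum is measurable by Definition 2.1. Exchanging corresponding points of the two samples leaves the quadratic term unchanged. Thus, with independent uniform signs $\xi_i$,
$$\mathbb E L(\hat\sigma)\le8\,\mathbb E\,\Omega,\qquad\Omega=\mathbb E_\xi\sup_{f\in\mathcal F}\big(\langle\xi,f\rangle-\|f\|^2/4\big).$$
Here $\mathcal F=\{(f_\sigma(z_i))_i:\sigma\in\Sigma\}$, and the inner product on $\mathbb R^n$ is divided by $n$.

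If $T<\infty$, then $\mathcal F$ lies in a subspace of dimension at most $m^{T+1}$. The supremum is at most the squared norm of the projection of $\xi$ onto that subspace. So $\Omega\le m^{T+1}/n$.

For the other cases, suppose that $\mathcal F$ has a $\delta$-cover of size at most $e^{J(\delta)}$ for each $\delta\le1$, where $J\ge1$ is nonincreasing. We claim that for $0\le\alpha<\gamma\le1$,
$$\Omega\le C\Big(\frac{J(\gamma)}n+\alpha+\frac1{\sqrt n}\int_\alpha^\gamma\sqrt{J(\delta)}\,d\delta\Big). \tag{6.1}$$
Add $0$ to a $\gamma$-cover, and let $f^\circ$ be a nearest point of it to $f$. Then $\|f^\circ\|\le2\|f\|$, so
$$\langle\xi,f\rangle-\|f\|^2/4\le\langle\xi,f-f^\circ\rangle+\big(\langle\xi,f^\circ\rangle-\|f^\circ\|^2/16\big).$$
For each point of the cover, the bracketed variable $Y$ satisfies $\mathbb Ee^{nY/8}\le1$. Its expected maximum is therefore at most $CJ(\gamma)/n$. The residuals $f-f^\circ$ have norm at most $\gamma$ and log covering numbers at most $3J(\delta)$ for $\delta\le\gamma$. Dudley's entropy bound, truncated at $\alpha$, gives the remaining terms of (6.1).

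It remains to find $J$. Put $W=P_n(1/\sigma_0)$. Then $W\ge1$ and $\mathbb EW\le m$. Let $\nu$ give mass $1/(nW\sigma_0(z_i))$ to each $z_i$. The function $t\mapsto(t^2-1)/(t^2+1)$ is $2$-Lipschitz, so for every $g\ge0$,
$$\|f_\sigma-f_g\|\le2\sqrt W\,\|\sqrt\sigma-\sqrt g\|_{L_2(\nu)}.$$
Now apply Lemma 3.2.

* If $I<\infty$, take $J(\delta)=C\sqrt W/\delta$, $\alpha=0$ and $\gamma=n^{-1/3}$. Then $\Omega\le C\sqrt W\,n^{-2/3}$.
* If $V<\infty$, take $J(\delta)=CW\delta^{-2}\log n$, $\alpha=1/n$ and $\gamma=1$. Then $\Omega\le CWn^{-1/2}(\log n)^{3/2}$.

Taking expectations completes the proof. ∎

### 6.3 Proofs from Section 4.1

*Proof of Proposition 4.1.* The uniform distribution of $v$ on the sphere is admissible. By Lemma 2.1, the patterns are exactly those produced without ties by some $v$. Also $T=\infty$ and $V<\infty$. A menu can be enlarged without affecting choices by adding points strictly between two of its alternatives, so we may use menus with fewer than $m$ points.

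If $k=m=2$, each choice is made by an open half-circle of directions. Consider at least three isolated pairs, with directions $v_i$. The two gaps next to each $v_i$ on the circle have total angle at least $180^\circ$. These totals add up to $720^\circ$, so $I\le4$.

If $k\ge3$, take $v_i=(\cos\theta_i,\sin\theta_i,1,0,\dots,0)$ for finitely many distinct angles. Each $v_i$ is strictly separated from the others by a hyperplane through the origin, and hence by a binary menu. If $k=2$ and $m\ge3$, the directions choosing $0$ from $\{0,y,y'\}$ can be any sufficiently thin open sector. In both cases $I=\infty$.

Now let $k\ge5$. Csikós et al. [2018] prove that, for every $K\ge2$, there is a set $S\subseteq\mathbb R^4$ with $|S|\ge cK\log K$ such that each $B\subseteq S$ is the intersection of $S$ with a union of $K$ half-spaces. We may move their boundaries off $S$.

For $y\in S$, use the menu $\{(y,1,0,\dots,0),\,0\}$, and let $z_y$ be the choice of its first alternative. Each half-space gives a type that makes the choice $z_y$ exactly when it contains $y$. Let $\sigma_B$ be the uniform mixture of the $K$ types for $B$. Then
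$$\sigma_B(z_y)\ge1/K\quad(y\in B),\qquad\sigma_B(z_y)=0\quad(y\notin B).$$

Take $\pi$ uniform on these menus, and let $B$ range over a code from Lemma 4.2. The functions $\sigma_B$ are $1/(4K)$-separated in integrated $d_{\rm H}$, and $\log M\ge|S|/8-\log2$.

Given the menus, mutual information is at most the average divergence to any fixed law $Q$ on $A^n$. It is therefore at most $r_n\le C\sqrt{n\log n}$, by Proposition 3.1. Take $K=\lceil C'\sqrt{n/\log n}\rceil$ with $C'$ large. Lemma 4.2 gives $R_n^{\rm H}\ge1/(32K)$, which matches the upper bound of Theorem 4.1. ∎

### 6.4 Proofs from Section 4.2

*Proof of Theorem 4.2.* Constants may now depend on $\eta$ and on the exponent $b$ below.

*Upper bound.* We use the standard halving argument of discrepancy theory. Fix $b\in(\beta,1)$, so that $D(k)\le Ck^b$.

Given a list of an even number $k$ of types, choose signs with $|\sum_is_ih_i(z)|\le D(k)$ for all $z$. Summing over the alternatives at one menu gives $|\sum_is_i|\le mD(k)$. Changing at most $mD(k)/2$ signs makes the two groups equal in size. Keeping one group then changes the average of the list by at most $(m+1)D(k)/k$ at every $z$.

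Fix $x^N$, $\sigma\in\Sigma$, and a power of two $K$. Approximate $\sigma$ on $x^N$ within $1/K$ by the average of a list whose length is a larger power of two. Halve the list until $K$ types remain. The errors form a geometric series with sum at most $CK^{b-1}$.

After trembles are added, (2.1) bounds the divergence at each menu by $CK^{2b-2}$. Lemma 3.3 applies to $\Sigma^\eta$ with the same proof, and gives
$$r_N\le KV\log(Nm+1)+CNK^{2b-2}.$$
Taking $K\asymp N^{1/(3-2b)}$ yields
$$R_n^{\rm KL}(\Sigma^\eta)\le Cn^{-(2-2b)/(3-2b)}\log n .$$
Let $b\downarrow\beta$ and use (2.1).

An analyst with data from $\Sigma$ can add trembles to the data, predict, and invert the affine map. Averaging over the added randomness and projecting onto $\Delta(A)$ do not increase the quadratic risk. So $R_n^2(\Sigma)\le(1-\eta)^{-2}R_n^2(\Sigma^\eta)$.

*Lower bound.* Let $b=0$ if $\beta=0$, and otherwise let $0<b<\beta$. We first find, for arbitrarily large $j$, a $j\times j$ matrix $B=(h_l(z_i))_{i,l}$ with
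$$|\det B|\ge j^{bj}. \tag{6.2}$$
For $b=0$, use (4.1), which needs only $T=\infty$. With $z_i=(x_i,a_i)$, it gives triangular matrices with unit diagonal.

For $b>0$, use Theorem 2 of Matoušek [2013]. A system of $N$ sets on $k$ points with hereditary discrepancy $D$ has a square incidence submatrix, of some order $j$, with
$$|\det|^{1/j}\ge\frac{cD}{\log(Nk)\sqrt{\log k}}.$$
Here the points are at most $k$ types and the sets are the choices $z$. The dual VC dimension is less than $2^{V+1}$ (Assouad [1983]), so there are at most $k^C$ distinct sets. Since $b<\beta$, for infinitely many $k$ we obtain $j\le k$ and $|\det B|^{1/j}\ge k^b$. Hadamard's inequality gives $\sqrt j\ge k^b$, so $j\to\infty$. This proves (6.2).

Let $r$ be the number of singular values of $B$ that are at least $j^b/2$. All singular values are at most $j$, so (6.2) implies $2^{j-r}\le j^r$. Thus $r\ge j/(1+\log_2j)$.

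Let $G$ be the $jm\times j$ matrix $(h_l(x_i,a))$, where $x_i$ is the menu of $z_i$. It contains the rows of $B$. Hence there is a space of vectors with coordinate sum zero, of dimension $q=r-1$, on which $\|Gv\|\ge j^b\|v\|/2$. Here norms are Euclidean. Choose a $j\times q$ matrix $U$, with columns in this space, such that $GU$ has orthonormal columns. The operator norm of $U$, and so the norm of each of its rows, is at most $2j^{-b}$.

Put $\tau=j^{b-1}/\sqrt{8\log(4j)}$. By Hoeffding's inequality and a union bound, at least half of the vectors $s\in\{\pm1\}^q$ satisfy $\|\tau Us\|_\infty\le1/j$. For these $s$,
$$w_s=(1/j,\dots,1/j)+\tau Us$$
is a probability vector. Choose a code among them by Lemma 4.2. On the menus $x_1,\dots,x_j$, set
$$\sigma_s=(1-\eta)\sum_lw_{s,l}h_l+\eta\sigma^\circ .$$
For the model $\Sigma^\eta$, take $\sigma^\circ=1/m$. For a positive model $\Sigma$, take its member $\sigma^\circ$ and $\eta=1/2$. In either case $\sigma_s$ extends to a member of the model, and its probabilities on these menus are at least $c$.

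With $\pi$ uniform on the list $x_1,\dots,x_j$, distinct codewords satisfy
$$\int d_2(\sigma_s,\sigma_{s'})\,d\pi=\frac{(1-\eta)^2\tau^2\|s-s'\|^2}j\asymp\frac{\tau^2q}j.$$
By (2.1), the mutual information is at most $Cn\tau^2q/j$. For large $j$ and $n=\lfloor c'j/\tau^2\rfloor$ with $c'$ small, Lemma 4.2 gives $R_n^2\ge c\tau^2q/j$.

Along this sequence, $n=j^{3-2b+o(1)}$ and $R_n^2\ge j^{2b-2-o(1)}$. Let $b\uparrow\beta$ if $\beta>0$. For $\Sigma^\eta$, (2.1) transfers the bound to the other two divergences. ∎
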